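# Quaternionic determinants and the exponent in global optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global Karush-John conditions certify a global minimizer $\hat x$ of a polynomial program by an identity containing a power $(f(\hat x)-f)^\alpha$. We bound the exponent $\alpha$ by local data.

Suppose that at every global minimizer the active gradients are linearly independent and there are at most three degenerate directions. Then $\alpha=\lfloor m/4\rfloor+1+d$ is possible, where $m$ bounds the order of vanishing in the degenerate directions and $d$ is the dimension of the solution set. The degrees of the data and the numbers of variables and constraints do not enter, and no compactness is needed. With at most two degenerate directions and finitely many minimizers, $\alpha=1$ is possible. For equality constrained problems in three variables with finitely many minimizers, we obtain a bound without constraint qualification.

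The proofs reduce these problems to the determinant of a generic quaternionic $s\times s$ matrix, whose least exponent is shown to be exactly $\lfloor s/2\rfloor+1$.

**Keywords:** certificate of global optimality, degenerate minimizer, determinantal representation, Karush-John conditions, Positivstellensatz, Study determinant, sums of squares, transposition theorem

**MSC Classification:** 90C23, 90C46, 14P10, 11E25

## 1 Introduction

We consider the polynomial optimization problem
$$\min\ f(x)\quad\text{s.t.}\quad C(x)\ge 0,\quad F(x)=0,\qquad x\in\mathbb R^n. \tag{1}$$
Let $\hat x$ be feasible and put $G=f(\hat x)-f$. Schichl & Neumaier [15] deduced from the Positivstellensatz that $\hat x$ is a global minimizer iff there is an identity
$$G^\alpha+\sum_J(y_J+Gy'_J)\prod_{i\in J}C_i+Z^TF=0. \tag{2}$$
Here $\alpha\ge1$, the set $J$ runs over the subsets of the inequality constraints, the $y_J,y'_J$ are sums of squares, and $Z$ is a vector of polynomials. We call the least possible $\alpha$ the **exponent** of the problem.

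A certificate with $\alpha=1$ yields Kuhn-Tucker multipliers, and it was conjectured in [15] that the exponent is 1 whenever such multipliers exist. This fails already without constraints, by the classical argument for the existence of bad points (see Benoist [3] and Example 4.4). One is therefore led to ask which features of a problem control the exponent.

The effective Positivstellensatz of Lombardi et al. [10] bounds the exponent in terms of the degrees and the numbers of variables and constraints. The degree bounds of Blekherman et al. [4] imply that it can grow with $n$ for unconstrained quartics. On the other hand, under a compactness assumption, Marshall [11] and Nie [12] obtain certificates with $\alpha=1$ if all minimizers are nondegenerate. Scheiderer [13, 14] treats degenerate minimizers in dimension two, using that nonnegative elements of two-dimensional regular local rings are sums of squares. This last statement is false in dimension three.

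In this paper we treat three degenerate directions. Section 2 determines the exponent of the Study determinant of a generic quaternionic matrix. The construction begins with a chain of multipliers in the manner of Hilbert [8]. The new step is that this chain generates a self-dual representation, which forces a definite power of the determinant to appear in a certificate. The matching lower bound shows that every positive integer is the exponent of an unconstrained problem. For size two it contains the fact that the quaternionic Cauchy-Schwarz form is not a sum of squares; see Ge & Tang [6].

Section 3 shows that every nonnegative power series in three variables is a product of a square and Study determinants of known size. This combines a theorem of Hu [9] with the standard passage from Cohen-Macaulay modules to determinantal representations; cf. Beauville [2]. We obtain a local transposition theorem with an explicit exponent. Section 4 derives the global optimality conditions.

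Our bounds still depend on an order of vanishing. We have not been able to decide whether, for independent active gradients, the exponent is bounded in terms of $n$ alone.

**Notation.** Rings are commutative $\mathbb R$-algebras, except for those built from the quaternions $\mathbb H$. We write $\Sigma$ for the set of sums of squares in a ring $A$. An element of $A$ is **psd** if its image under every homomorphism into a real closed field is nonnegative. Homomorphisms preserve this property. In a finitely generated algebra it is equivalent to nonnegativity at all real points, by Tarski's principle. The **order** of a nonzero power series is the least degree of its terms.

## 2 The exponent of a quaternionic determinant

For $\phi\in A$ put
$$T(\phi)=\Sigma-\phi\Sigma,\qquad I(\phi)=T(\phi)\cap-T(\phi),\qquad N(\phi)=\{p\in A\mid p^2\in I(\phi)\}.$$
The set $T(\phi)$ is closed under sums and products. Since every element of $A$ is a difference of squares, $I(\phi)$ is an ideal. We shall often use that
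$$t,t'\in T(\phi),\quad t+t'\in I(\phi)\quad\Rightarrow\quad t\in I(\phi). \tag{3}$$
The **exponent** $\alpha(\phi)$ is the least $a\ge1$ with $\phi^a\in I(\phi)$, or $\infty$ if there is none. Equivalently, it is the least $a\geq 1$ for which
$$(-\phi)^a+\sigma_0-\phi\sigma_1=0\qquad\text{for some }\sigma_0,\sigma_1\in\Sigma. \tag{4}$$
Sums of squares have exponent 1, and homomorphisms do not increase the exponent.

**2.1 Lemma.** *Let $\phi,\phi'\in A$ and $\sigma\in\Sigma$.*

*(i) $N(\phi)$ is an ideal, and $N(\phi)^2\subseteq I(\phi)$.*

*(ii) $N(\phi)N(\phi')\subseteq N(\phi\phi')$.*

*(iii) $\alpha(\phi+\sigma)\le\alpha(\phi)$.*

*Proof.* (i) Let $p,q\in N(\phi)$. Then $(p+q)^2+(p-q)^2\in I(\phi)$, so both squares lie in $I(\phi)$ by (3). Hence $p+q\in N(\phi)$ and $4pq\in I(\phi)$. Multiples of $p$ clearly lie in $N(\phi)$.

(ii) We have $p\in N(\phi)$ iff $p^2+\sigma_0=\phi\sigma_1$ for some $\sigma_0,\sigma_1\in\Sigma$. Multiply two such identities.

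(iii) Let $a=\alpha(\phi)<\infty$ and $t=-\phi-\sigma$. Since $-\phi=t+\sigma\in T(\phi+\sigma)$, we have $(t+\sigma)^a\in I(\phi)\subseteq I(\phi+\sigma)$. Expanding and using (3) gives $t^a\in I(\phi+\sigma)$. □

We identify the quaternion $q=a+bi+cj+dk$ with the complex matrix
$$\begin{pmatrix}a+bi&c+di\\-c+di&a-bi\end{pmatrix},$$
whose determinant is $|q|^2=a^2+b^2+c^2+d^2$. A quaternionic $s\times s$ matrix $P$ then becomes a complex $2s\times2s$ matrix $W$. The **Study determinant** of $P$ is $D_s(P)=\det W$; see Aslaksen [1]. Since $W$ is similar to its complex conjugate, $D_s$ is a real form of degree $2s$ in the $4s^2$ real coordinates of $P$. It can thus be evaluated at matrices over $\mathbb H\otimes A$.

The entries of $W$ are independent complex linear forms in the coordinates of $P$, so $\mathbb R[P]\otimes\mathbb C=\mathbb C[W]$. Let $\Delta_k$ be the leading principal minor of $W$ of order $k$, and put $h_j=\Delta_{2j}$. Thus $h_0=1$ and $h_s=D_s$.

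**2.2 Lemma.** *For $j=1,\dots,s$, there is a quaternion $q_j$ with components in $\mathbb R[P]$ and upper left entry $\Delta_{2j-1}$ such that $|q_j|^2=h_{j-1}h_j$. In particular, $D_s$ is nonnegative.*

*Proof.* Where $h_{j-1}\ne0$, consider the Schur complement of the leading block of order $j-1$ in the leading block of order $j$ of $P$. It is a quaternion with determinant $h_j/h_{j-1}$. Let $q_j$ be its product with $h_{j-1}$. The four complex entries of $q_j$ are the minors of $W$ obtained by bordering the leading block of order $2j-2$ with one of the next two rows and one of the next two columns. They are therefore polynomials, and the first is $\Delta_{2j-1}$. Nonnegativity follows by induction and continuity. □

We need the following standard facts; see Goodman & Wallach [7]. Let $\mu=(\mu_1\ge\dots\ge\mu_{2s}\ge0)$ be a partition. Let $\rho_\mu$ be the irreducible polynomial representation of $GL_{2s}(\mathbb C)$ with highest weight $\mu$, and let $E_\mu$ be the span of the entries of $\rho_\mu(W)$.

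(R1) $\mathbb C[W]=\bigoplus_\mu E_\mu$. Under the substitutions $W\mapsto gWg'$, the $E_\mu$ are irreducible and pairwise nonisomorphic.

(R2) $E_\mu$ contains $\prod_k\Delta_k^{\mu_k-\mu_{k+1}}$, where $\mu_{2s+1}=0$.

(R3) Every weight $\nu$ of $\rho_\mu$ satisfies $\nu_1+\dots+\nu_k\le\mu_1+\dots+\mu_k$ for all $k$.

(R4) The dual of $\rho_\mu$ has highest weight $(-\mu_{2s},\dots,-\mu_1)$.

**2.3 Theorem. (Exponent of the Study determinant)**

*Let $s\geq 1$ and $a=\lfloor s/2\rfloor+1$. Then the following hold in $\mathbb R[P]$.*

*(i) $D_s^a\in N(D_s)^2$.*

*(ii) If $D_s\sigma_1=\sigma_0$ with nonzero $\sigma_0,\sigma_1\in\Sigma$, then $\deg\sigma_0\ge s(s+1)$.*

*(iii) $\alpha(D_s)=a$.*

*Proof.* (i) Since $D_s(P)=D_{s+1}(P\oplus1)$, it suffices to treat odd $s=2a-1$. Write $N=N(D_s)$. By Lemma 2.2,
$$\prod_{j\text{ odd}}|q_j|^2=h_1\cdots h_s=D_s\prod_{j\text{ even}}|q_j|^2. \tag{5}$$
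Put $K=\{1,5,9,\dots,4a-3\}$ and $\pi=\prod_{k\in K}\Delta_k$. The left side of (5) is $|\pi|^2$ plus a sum of squares. Hence the real and imaginary parts of $\pi$ lie in $N$, that is, $\pi\in N\otimes\mathbb C$.

If $g,g'$ are invertible quaternionic matrices, the substitution $P\mapsto gPg'$ multiplies $D_s$ by a positive constant, so it preserves $N$. Thus
$$\pi(gWg')\in N\otimes\mathbb C. \tag{6}$$
This is a Zariski closed condition on the pair of complex matrices $(g,g')$. The invertible quaternionic matrices are Zariski dense among the complex ones, so (6) holds for all complex $g,g'$. By (R1) and (R2),
$$E_\mu\subseteq N\otimes\mathbb C,\qquad\text{where }\mu_i=\#\{k\in K\mid k\ge i\}.$$

The set $K$ has $a$ elements and is invariant under $k\mapsto2s-k$. Therefore $\mu_i+\mu_{2s+1-i}=a$ for all $i$. By (R4), $\rho_\mu$ is isomorphic to its dual tensored with $\det^a$. This means that for some invertible constant matrix $\beta$,
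$$\rho_\mu(W)^T\beta\,\rho_\mu(W)=(\det W)^a\beta.$$
Any nonzero entry of $\beta$ now expresses $D_s^a$ as a sum of products of two elements of $N\otimes\mathbb C$. Taking real parts proves (i).

(ii) For $0\ne p\in\mathbb R[P]$, expand $p(g\operatorname{Diag}(t_1,\dots,t_s)g')$ in the real variables $t_j$. The coefficients are real polynomials in the coordinates of the quaternionic matrices $g,g'$. Let $e(p)$ be the lexicographically largest exponent vector that occurs. Since leading coefficients of squares cannot cancel,
$$e(pq)=e(p)+e(q),\qquad e\Big(\sum_ip_i^2\Big)=2\max_ie(p_i),\qquad e(D_s)=(2,\dots,2). \tag{7}$$

The same exponent vectors occur if $g,g'$ range over all complex matrices. By (R1), the polynomials $p(gWg')$ span a sum of spaces $E_\mu$. The diagonal matrix above corresponds to $\operatorname{Diag}(t_1,t_1,\dots,t_s,t_s)$, so (R3) gives
$$e(p)=(\mu_1+\mu_2,\ \mu_3+\mu_4,\ \dots,\ \mu_{2s-1}+\mu_{2s})$$
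for one of these partitions. Thus $e(p)$ is nonincreasing. If two adjacent components are equal, then four consecutive $\mu_i$ are equal, so these two components are even.

Now write $e(\sigma_0)=2v$ and $e(\sigma_1)=2w$. By (7), both $v$ and $w$ are of the form $e(p)$, and $v=w+(1,\dots,1)$. If $v_j=v_{j+1}$, then $v_j$ and $v_j-1$ would both be even. Hence $v_1>\dots>v_s\ge1$, and
$$\deg\sigma_0\ge2(v_1+\dots+v_s)\ge s(s+1).$$

(iii) By (i) and Lemma 2.1, $\alpha(D_s)\le a$. Conversely, suppose that (4) holds for $D_s$ with exponent $b$. According as $b$ is even or odd, it reads
$$D_s\sigma_1=D_s^b+\sigma_0\qquad\text{or}\qquad D_s(D_s^{b-1}+\sigma_1)=\sigma_0.$$
Terms of lowest degree do not cancel in a sum of squares. The homogeneous parts of lowest degree therefore give an identity as in (ii), of degree at most $2sb$. Thus $2b\ge s+1$, that is, $b\ge a$. □

## 3 A local transposition theorem

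We use two known results on sums of squares.

(S1) Every sum of squares in the fraction field of $\mathbb R[[x_1,x_2,x_3]]$ is a sum of four squares (Hu [9]).

(S2) In a two-dimensional regular local ring in which 2 is invertible, every psd element is a sum of squares (Scheiderer [13, Theorem 4.8]).

By adding dummy variables, (S2) covers power series in at most two variables over any field of characteristic zero.

**3.1 Theorem. (Determinantal representation)**

*Every nonzero psd element $\psi$ of $A=\mathbb R[[x_1,x_2,x_3]]$ can be written as
$$\psi=g^2p_1\cdots p_l,\qquad p_i=D_{s_i}(P_i).$$
Here $g\in A$, the $p_i$ are the irreducible factors of odd multiplicity, $2s_i$ is the order of $p_i$, and $P_i$ is a matrix over $\mathbb H\otimes A$.*

*Proof.* After a linear change of variables, $\psi(x_1,0,0)$ has the same order as $\psi$. The same then holds for every factor of $\psi$. By unique factorization and Weierstrass preparation, $\psi=ug^2p_1\cdots p_l$, where $u$ is a unit and the $p_i$ are distinct irreducible Weierstrass polynomials in $x_1$ over $A_0=\mathbb R[[x_2,x_3]]$. The degree of $p_i$ equals its order.

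Fix $p=p_i$, and let $L$ be the fraction field of $A/(p)=A_0[x_1]/(p)$. By Artin's theorem and (S1), $\psi$ is a sum of four squares in the fraction field of $A$. If no nontrivial sum of four squares vanished in $L$, the $p$-adic valuation of $\psi$ would be even. Since it is odd, $\mathbb H\otimes L$ is not a division algebra, and hence is isomorphic to the algebra of $2\times2$ matrices over $L$. Thus $V=L^2$ is a right $\mathbb H\otimes L$-module.

Let $M_0\subseteq V$ be the module over $\mathbb H\otimes A/(p)$ generated by an $L$-basis of $V$. It is finitely generated and torsion free over $A_0$, of rank $2\deg p$. Let $M\subseteq V$ be its double dual over $A_0$. Both $\mathbb H$ and $x_1$ still act on $M$. As a reflexive module over a two-dimensional regular local ring, $M$ is free over $A_0$.

Lift an $\mathbb H$-basis of $M/(x_2,x_3)M$ to $M$. By Nakayama's lemma, this gives a surjection $(\mathbb H\otimes A_0)^s\to M$ between free $A_0$-modules of the same rank. It is therefore an isomorphism, and $4s=2\deg p$.

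Multiplication by $x_1$ commutes with the action of $\mathbb H$, so it is given by an $s\times s$ matrix $X$ over $\mathbb H\otimes A_0$. Its characteristic polynomial as an $A_0$-linear map is $D_s(\lambda\mathbf 1-X)^2$. Computed on $V=L^2$, the same polynomial is $p(\lambda)^2$. Since $p$ and $D_s(\lambda\mathbf 1-X)$ are monic, $p=D_s(x_1\mathbf 1-X)$.

Finally, $p_i(x_1,0,0)=x_1^{2s_i}$, and $\psi(x_1,0,0)$ is nonzero and psd. Hence $u(0)>0$. Thus $u$ is a square, which can be absorbed into $g^2$. □

The **reduced order** $m(\psi)$ is the largest order of an irreducible factor of $\psi$ of odd multiplicity. We put $m(\psi)=0$ if there is no such factor or if $\psi=0$. For $\psi\ne0$, the reduced order is at most the order.

**3.2 Theorem. (Local transposition theorem)**

*Let $\psi\in\mathbb R[[x_1,x_2,x_3]]$ and $a=\lfloor m(\psi)/4\rfloor+1$. Then exactly one of the following holds:*

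*(i) Some homomorphism into a real closed field maps $\psi$ to a negative element.*

*(ii) $(-\psi)^a+\sigma_0-\psi\sigma_1=0$ for some sums of squares of power series $\sigma_0,\sigma_1$.*

*Proof.* A homomorphism as in (i) would make the left side of (ii) positive, so the two statements exclude each other.

Suppose that (i) fails. We may assume $\psi\neq0$ and factor $\psi$ as in Theorem 3.1. Since $\lfloor s_i/2\rfloor+1\le a$, substituting $P_i$ in Theorem 2.3(i) gives $p_i^a\in N(p_i)^2$. Moreover, $g\in N(g^2)$, so $g^{2a}\in N(g^2)^2$. Lemma 2.1(i) and (ii) now give $\psi^a\in N(\psi)^2\subseteq I(\psi)$, which is (ii). □

Directions of positive curvature can be added without changing the bound. Let $\kappa\supseteq\mathbb R$ be a field, and let $\phi\in\kappa[[t_1,\dots,t_c]]$ have no terms of degree less than 2. If the quadratic part of $\phi$ has corank $\delta$, the splitting lemma provides formal coordinates $(v,w)$ in which
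$$\phi=\sum_{i=1}^{c-\delta}\gamma_iv_i^2+\psi(w_1,\dots,w_\delta),\qquad 0\ne\gamma_i\in\kappa. \tag{8}$$
We call $\psi$ the **degenerate part** of $\phi$. Part (i) of the next result is essentially known; cf. [3, Lemma 2.2].

**3.3 Corollary.** *Let $\phi$ in (8) be psd.*

*(i) If $\delta\le2$, then $\alpha(\phi)=1$.*

*(ii) If $\delta=3$ and $\kappa=\mathbb R$, then $\alpha(\phi)\le\lfloor m(\psi)/4\rfloor+1$.*

*Proof.* Setting variables to zero shows that $\psi$ and each $\gamma_iv_i^2$ are psd. Thus $\gamma_i$ is positive in every ordering of $\kappa$, and hence a sum of squares. Lemma 2.1(iii) gives $\alpha(\phi)\le\alpha(\psi)$. Now apply (S2) or Theorem 3.2. □

## 4 Global Karush-John conditions with bounded exponent

From now on, $\hat x$ is a global minimizer of (1). We introduce squared slack variables and put
$$A=\mathbb R[x,u]/(F,\ C_i-u_i^2\ \text{for all } i),\qquad\phi=-G=f-f(\hat x).$$
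Then $\phi$ is psd in $A$. Its set $S$ of real zeros consists of the global minimizers together with their slacks.

It suffices to bound $\alpha(\phi)$ in $A$. Indeed, $A$ is free over $\mathbb R[x]/(F)$ with basis $u^J=\prod_{i\in J}u_i$. The coefficient of $1$ in $(\sum_Jp_Ju^J)^2$ is $\sum_Jp_J^2\prod_{i\in J}C_i$. Taking this coefficient in (4) therefore gives (2) with the same exponent.

To pass from formal to global certificates, we use the increasing sequence of ideals
$$I_b=\{p\in A\mid pG^b\in I(\phi)\},\qquad b=0,1,2,\dots$$
For $b\geq 1$ we have $\alpha(\phi)\le b$ iff $I_b=A$. The following lemma is in the spirit of the local-global principles in [13, 14].

**4.1 Lemma.** *(i) The radical of $I_b$ is the vanishing ideal of the set $S_b$ of zeros of $I_b$ in $S$.*

*(ii) Let $\mathfrak p$ be a minimal prime over $I_b$. If $\phi$ has exponent at most $a$ in the completion of $A_{\mathfrak p}$, then $I_{a+b}\not\subseteq\mathfrak p$.*

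*Proof.* (i) Let $p$ vanish on $S_b$, which is the set of real zeros of $I_b$ satisfying $G\ge0$. The Positivstellensatz [5, Theorem 4.4.2] gives $p^{2k}+t\in I_b$ for some $k$ and some $t\in T(\phi)$. Then $p^{2k}G^b+tG^b\in I(\phi)$, and both terms lie in $T(\phi)$. By (3), $p^{2k}\in I_b$. The opposite inclusion is clear.

(ii) Choose $k$ with $\mathfrak p^kA_{\mathfrak p}\subseteq I_bA_{\mathfrak p}$. Reduce the formal identity (4) modulo the $k$th power of the maximal ideal and clear denominators. This gives $h\notin\mathfrak p$ and $t\in T(\phi)$ with $h^2G^a+t\in I_b$. Multiplying by $G^b$ and using (3) gives $h^2\in I_{a+b}$. □

Let $x$ be a global minimizer at which the linear independence constraint qualification (LICQ) holds. This means that the gradients of the $r$ equality constraints and of the active inequality constraints are linearly independent. Let $y,z$ be the unique Kuhn-Tucker multipliers. Let $H$ be the Hessian of the Lagrangian $f-y^TC-z^TF$ at $x$, restricted to the subspace orthogonal to these gradients. The number of **degenerate directions** at $x$ is
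$$\delta(x)=\dim\ker H+\#\{i\mid C_i(x)=0=y_i\}.$$
Thus $\delta(x)=0$ iff strict complementarity and the second order sufficient condition hold.

By LICQ, $A$ is regular of dimension $n-r$ at each point of $S$ above $x$. In local coordinates, the Hessian of $\phi$ there is the direct sum of $H$ and the diagonal matrix with entries $2y_i$ for the active indices $i$. Its corank is therefore $\delta(x)$. If $\delta(x)=3$, we write $m(x)$ for the reduced order of the degenerate part of $\phi$. If $\delta(x)\le2$, we put $m(x)=0$.

**4.2 Theorem. (Global Karush-John conditions with bounded exponent)**

*Let $\hat x$ be a global minimizer of (1), and let $d$ be the dimension of the set of global minimizers. Suppose that every global minimizer $x$ satisfies LICQ, $\delta(x)\le3$ and $m(x)\le m$. Then there is a certificate (2) with
$$\alpha=\lfloor m/4\rfloor+1+d.$$*

*Proof.* We first show that
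$$\dim A/I_b\ge1\quad\Rightarrow\quad\dim A/I_{b+1}<\dim A/I_b. \tag{9}$$
Let $\mathfrak p$ be a minimal prime over $I_b$ that is not maximal. By Lemma 4.1(i), the points of $S$ in the variety of $\mathfrak p$ are Zariski dense in it. Hence the residue field $\kappa$ of $\mathfrak p$ can be ordered. Moreover, $A_{\mathfrak p}$ is a localization of the local ring at a point of $S$, so it is regular of dimension $c\le n-r-1$. Choose regular parameters $t_1,\dots,t_c\in\mathfrak p$. The completion of $A_{\mathfrak p}$ is then $\kappa[[t_1,\dots,t_c]]$.

Since $\phi$ vanishes on $S$, it lies in $\mathfrak p$. It has no linear term, since a regular parameter is not psd. We may therefore write
$$\phi=\sum_{i,j}B_{ij}t_it_j$$
with a symmetric matrix $B$ over $A_{\mathfrak p}$. Choose a point $\xi\in S$ in the variety of $\mathfrak p$ at which this identity holds locally. The Hessian of $\phi$ at $\xi$ has rank at least $n-r-3$ by assumption, and at most $\operatorname{rk}B(\xi)$. Consequently, the rank of $B$ over $\kappa$ is at least $n-r-3\ge c-2$.

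By Corollary 3.3(i), $\phi$ has exponent 1 in the completion. Lemma 4.1(ii) gives $I_{b+1}\not\subseteq\mathfrak p$. Since $I_b\subseteq I_{b+1}$, this proves (9).

Lemma 4.1(i) gives $\dim A/I_0\le d$. By (9), either $I_d=A$ and we are done, or $\dim A/I_d=0$. In the latter case, every prime containing $I_d$ is minimal over it and, by Lemma 4.1(i), is the ideal of a point of $S$. At each such point, Corollary 3.3 gives a formal certificate with exponent $a=\lfloor m/4\rfloor+1$. By Lemma 4.1(ii), no prime contains $I_{d+a}$. Hence $I_{d+a}=A$. □

The case $m=d=0$ gives a range in which the conjecture of [15] is true.

**4.3 Corollary. (Exponent one)** *Suppose that (1) has a finite, nonempty set of global minimizers, each satisfying LICQ and having at most two degenerate directions. Then (2) holds with $\alpha=1$.*

**4.4 Example.** The Motzkin form
$$M=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$$
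is nonnegative and not a sum of squares. The cone of sextic sums of squares is closed, so $f_0=M+\varepsilon\|x\|^6$ is not a sum of squares for small $\varepsilon>0$. Let $f$ be any polynomial in three variables whose homogeneous part of lowest degree is $f_0$ and which is positive outside the origin. We minimize $f$ without constraints.

A certificate with $\alpha=1$ reads $(1+\sigma_1)f=\sigma_0$. Its terms of lowest degree would make $f_0$ a sum of squares. On the other hand, Theorem 4.2 applies with $m=6$ and $d=0$. Hence the exponent is exactly 2, whatever the degree of $f$.

Thus Corollary 4.3 does not extend to three degenerate directions, and Theorem 4.2 is sharp for $m=6$, $d=0$.

Without a constraint qualification, the sensitivity of the optimal value must enter. For instance, if there are only equality constraints, (2) gives $G^\alpha\le-Z^TF$ wherever $G\ge0$. Hence, near each global minimizer, there is a constant $c$ such that
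$$f(x)\ge f(\hat x)-c\|F(x)\|^{1/k} \tag{10}$$
holds with $k=\alpha$. In three variables, this necessary condition has a converse.

**4.5 Theorem. (A qualification-free bound)**

*Let $n=3$, and let (1) have only equality constraints and a finite, nonempty set of global minimizers. Let $k,\nu\geq 1$ be integers. Suppose that (10) holds near each global minimizer, and that at each of them some component of $F$ vanishes to order at most $\nu$. Then there is a certificate (2) with
$$\alpha=(2k+1)\big(\lfloor\nu/2\rfloor+1\big).$$*

*Proof.* Let $\xi$ be a global minimizer, and put $\psi=2\|F\|^2-G^{2k+1}$. At points near $\xi$ with $G>0$, (10) gives $G^{2k}\le c^{2k}\|F\|^2$. Since $G(\xi)=0$, it follows that $\psi\ge\|F\|^2$ on some ball $\|x-\xi\|\le\varepsilon$. In particular, $\psi$ has order at most $2\nu$ at $\xi$.

The element $\varepsilon^2-\|x-\xi\|^2$ is a square in $\mathbb R[[x-\xi]]$, so $\psi$ is psd in this ring by Tarski's principle. Theorem 3.2 gives (4) for $\psi$ with $a=\lfloor\nu/2\rfloor+1$. Modulo $F$, this identity becomes
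$$G^{(2k+1)a}+\sigma_0+G\cdot G^{2k}\sigma_1=0.$$
Thus $\phi$ has exponent at most $(2k+1)a$ in the completion of $A$ at $\xi$. By Lemma 4.1(i), the primes containing $I_0$ are ideals of global minimizers. Lemma 4.1(ii) with $b=0$ now gives $I_{(2k+1)a}=A$. □

For these problems, the exponent therefore agrees with the least integer $k$ in (10) up to a factor of at most $3(\lfloor\nu/2\rfloor+1)$.

## 5 Conclusions

Constraint qualifications alone cannot control the exponent in the global Karush-John conditions, since by Theorem 2.3 every positive integer occurs for an unconstrained problem. Under LICQ and with at most three degenerate directions, the exponent is bounded by a local order of vanishing and the dimension of the solution set. Our results concern only the exponent, and give no bound for the degrees of the multipliers in (2).

Two questions remain. The first is whether the dependence on $m$ in Theorem 4.2 can be removed. Theorem 2.3 shows that no identity valid for all quaternionic matrices can achieve this, so a proof would have to make further use of the fact that the entries depend on only three variables. The second is what happens with four or more degenerate directions. There the proof of Theorem 3.1 no longer applies, since it uses both the four squares theorem (S1) and the freeness of reflexive modules in dimension two.

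## References

[1] H. Aslaksen, Quaternionic determinants, Math. Intelligencer 18 (1996), no. 3, 57–65.

[2] A. Beauville, Determinantal hypersurfaces, Michigan Math. J. 48 (2000), 39–64.

[3] O. Benoist, On the bad points of positive semidefinite polynomials, Math. Z. 300 (2022), 3383–3403. arXiv:2103.16134.

[4] G. Blekherman, J. Gouveia and J. Pfeiffer, Sums of squares on the hypercube, Math. Z. 284 (2016), 41–54.

[5] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin 1998.

[6] J. Ge and Z. Tang, Isoparametric polynomials and sums of squares, Int. Math. Res. Not. (2023).

[7] R. Goodman and N.R. Wallach, Symmetry, Representations, and Invariants, Springer, New York 2009.

[8] D. Hilbert, Über ternäre definite Formen, Acta Math. 17 (1893), 169–197.

[9] Y. Hu, The Pythagoras number and the $u$-invariant of Laurent series fields in several variables, J. Algebra 426 (2015), 243–258.

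[10] H. Lombardi, D. Perrucci and M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, Mem. Amer. Math. Soc. 263 (2020), no. 1277.

[11] M. Marshall, Representations of non-negative polynomials having finitely many zeros, Ann. Fac. Sci. Toulouse Math. 15 (2006), 599–609.

[12] J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, Math. Program. 146 (2014), 97–121.

[13] C. Scheiderer, On sums of squares in local rings, J. reine angew. Math. 540 (2001), 205–227.

[14] C. Scheiderer, Sums of squares on real algebraic surfaces, Manuscripta Math. 119 (2006), 395–410.

[15] H. Schichl and A. Neumaier, Transposition theorems and qualification-free optimality conditions, SIAM J. Optim. 17 (2006), 1035–1055.
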